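# Lipschitz-Stable Tuning of Multi-Input Fuzzy Controllers from Scattered Data

Claude

*Autonomous unpublished manuscript*

**Abstract** — Fitting the knots and consequents of a Sugeno controller by least squares is an ill-posed problem, and a Tikhonov penalty on the consequents does not make the solution continuous in the data. We study when a nearly optimal fit can be made Lipschitz continuous. We allow B-spline membership functions of any fixed order, any fixed number $d$ of inputs, and $m$ arbitrary distinct data sites. Stability is measured by the Euclidean norm of the fitted values.

We construct two methods whose residual is at most $1+\eta$ times the global minimum over controllers with $n$ knots per input. The first uses $O(n/\eta)$ knots per input and has Lipschitz constant $O(\log^4 m)$. The second has Lipschitz constant $24$ and uses $O(n\eta^{-1}\log^{d+11}m)$ knots per input. Neither needs a rank condition or an initial guess. Thus either the knot ratio or the Lipschitz constant can be bounded independently of $n$ and of the sites. We prove that, with two or more inputs, they cannot both be so bounded.

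**Key words** — *fuzzy control, free knot splines, scattered data, regularization, Lipschitz stability, ill-posed problems.*

## 1 Introduction

A fuzzy controller identified from measurements should reproduce them accurately, should use few linguistic terms, and should change little when the measurements change little. This paper asks how far these three demands are compatible when there are several inputs and the positions of the measurements cannot be chosen.

### 1.1 Tuning and Ill-posedness

A Sugeno controller with B-spline membership functions and product inference is a tensor product spline. Tuning it is therefore a least squares problem with free knots. Burger, Haslinger and Bodenhofer [3] showed that this problem is ill-posed and analyzed smoothing and Tikhonov regularization. Their stability results are set-valued: for convergent data, the global minimizers have convergent subsequences. Such results give no modulus of continuity, and Example 2.3 below shows that there may be none.

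They also single out several inputs with irregular data as the case in which regularization is most needed. The problem then no longer splits into one-dimensional ones, and the observation matrix is often rank-deficient. There is a further source of instability. A misfit may be removable by knots on one axis or by knots on another, and a small perturbation can reverse many such choices at once.

### 1.2 Stability with Additional Knots

We compare with the best controller having $n$ knots per input, and we permit the method to use $N\ge n$ knots per input. Let $A$ bound the ratio of the residuals, and let $L$ be the Lipschitz constant of the map from data to fitted values. For a fixed spline order, fixed $d$ and $0<\eta\le1$, our results are as follows.

| | Sites | $A$ | $N/n$ | $L$ |
|---|---|---|---|---|
| Theorem 3.7 | arbitrary | $1+\eta$ | $O(1/\eta)$ | $O(\log^4m)$ |
| Theorem 3.8 | arbitrary | $1+\eta$ | $O(\eta^{-1}\log^{d+11}m)$ | $24$ |

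Theorem 4.3 shows that the two rows cannot be merged. For every $n$ there are sites in the plane on which every method satisfies $L\,(AN/n)^2\ge c\sqrt n$. These sets of sites are very large and very irregular. In terms of their size, the bound says that $\max\{A,N/n,L\}\ge c(\log^*m)^{1/20}$, where $\log^*$ is the iterated logarithm.

### 1.3 Near-best and Stable Approximation

Near-best fits with a constant factor more pieces are known for one input [1] and for rectilinear partitions of arrays [13]. These algorithms make discrete choices and come with no continuity guarantee. Wavelet shrinkage [7] and trend filtering [14] are nonexpansive, but their theory does not provide a near-best tensor grid for scattered sites. Continuous selections of near-best approximations have been studied by Livshits [12], for univariate splines in the uniform norm, and by Tsar'kov [15]. Cohen, DeVore, Petrova and Wojtaszczyk [5] obtain optimal Lipschitz methods for compact classes in Hilbert space. Their guarantee concerns the worst case over a class, and their approximants need not be splines. We know of no earlier method for scattered multivariate data that is both Lipschitz and near-best for every data vector while using few knots.

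Several of our tools have earlier sources.

- Relaxing grid lines to fractional weights is the approach of [9] to rectangle stabbing.
- Kumabe and Yoshida [10] stabilize a linear program by a strictly convex term in order to obtain Lipschitz graph algorithms.
- Our rounding step is akin to the learning of thresholds with short lists of outputs [4].
- The final correction combines the penalties of [16] and [17].
- The lower bound uses the shift graphs of Erdős and Hajnal [8], in the spirit of the lower bounds for distributed colouring [11] and private learning [2].

### 1.4 Organization of the paper

Section 2 fixes the setting and gives an example of discontinuity. Section 3 constructs the two methods and proves their accuracy and stability. Section 4 contains the lower bounds. Section 5 discusses an extension and what remains open.

## 2 Tuning of Sugeno Controllers

### 2.1 Basic definitions

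We consider controllers on $[0,1]^d$ of the form
$$
s(x)=\sum_{j_1,\dots,j_d}\alpha_{j_1\dots j_d}\,B_{j_1,k}(x_1,\mathbf t_1)\cdots B_{j_d,k}(x_d,\mathbf t_d),\tag{2.1}
$$
where $B_{j,k}$ are the normalized B-splines of order $k$ [6]. The case $k=2$ gives triangular membership functions. It is convenient to work in a slightly more general setting.

**Definition 2.1.** Let $\mu$ be a finite Borel measure on $[0,1]^d$, let $\|\cdot\|$ be the norm of $H=L^2(\mu)$, and let $V$ be a finite-dimensional space of bounded Borel functions. Divide each axis into $2^h$ intervals, $h\ge1$, called *slots*. The boundaries between slots are called *cuts*.

- A *block* is a union of consecutive slots. The *slab* over a block $I$ of axis $i$ is $\{x:x_i\in I\}$.
- A *box* is a product of blocks. It is *elementary* if it is a product of slots.
- A *grid* $T=(T_1,\dots,T_d)$ consists of a set of cuts on each axis. It divides the axes into blocks and the cube into *cells*.

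We write $P_T$ for the orthogonal projection onto the functions that agree on each cell of $T$ with an element of $V$. The union of the ranges of $P_T$ over all grids with $|T_i|\le n$ is $\mathcal P_n$, and $\sigma_n(y)=\operatorname{dist}(y,\mathcal P_n)$.

Let $\|\cdot\|_Q$ denote the norm over a set $Q$. The local error of a box $Q$ is
$$e_Q(y)=\min_{v\in V}\|y-v\|_Q^2 .$$
It is a nonnegative quadratic form in $y$, bounded by $\|y\|_Q^2$.

By the *scattered data setting* we mean the following choice. The measure $\mu$ counts $m\ge2$ distinct sites, so that $H=\mathbf R^m$. The space $V$ consists of the polynomials of degree less than $k$ in each variable. We take $h=\lceil\log_2m\rceil$ and choose cuts that avoid the data coordinates and separate the distinct ones.

**Lemma 2.2.** *In the scattered data setting, the fitted values of a controller (2.1) with at most $n$ interior knots per input belong to $\mathcal P_n$. Every element of $\mathcal P_N$ is the vector of fitted values of a controller with at most $kN$ simple interior knots per input.*

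*Proof.* The first assertion holds because a spline is a piecewise polynomial. For the second, replace each cut by $k$ distinct knots in a neighbourhood free of data coordinates. On each knot interval that carries data, $k$ B-splines are nonzero, and they span the polynomials of degree less than $k$. Two such intervals are separated by at least $k$ knots, so they involve disjoint sets of B-splines. The polynomials on the cells can therefore be prescribed independently. □

### 2.2 Discontinuity of minimizers

**Example 2.3.** Let $d=k=n=1$, take the sites $\frac14,\frac12,\frac34$, and let $y=(-1,\varepsilon,1)$ with $|\varepsilon|$ small. Minimize the squared residual plus $\beta(\alpha_1^2+\alpha_2^2)$. The optimal knot lies to the left of the middle site if $\varepsilon>0$, and to the right if $\varepsilon<0$. The fitted value at that site tends to $\pm1/(2+\beta)$ as $\varepsilon\to\pm0$. Hence the fit is discontinuous for every $\beta\ge0$.

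This leads us to replace minimizers by maps with quantitative guarantees.

**Definition 2.4.** A map $\Phi:H\to\mathcal P_N$ is an *$(A,N,L)$-tuning for the budget $n$* if, for all $y,\tilde y\in H$,
$$
\|y-\Phi(y)\|\le A\,\sigma_n(y),\qquad \|\Phi(\tilde y)-\Phi(y)\|\le L\,\|\tilde y-y\|.
$$

## 3 Regularization

We first determine a density of knots from a strictly convex problem, then round it to a grid, and finally correct the resulting fit by a Tikhonov step.

Throughout this section we use the general setting of Definition 2.1, and $C$ denotes absolute constants. Fix $n\ge1$ and $0<\eta\le1$, and put
$$
K=dn/\eta,\qquad D=2^{dh},\qquad q=3dh+7 .
$$
Thus $2^q=128D^3$. If $K\ge2^h$, the projection for the finest grid is a $(1,K,1)$-tuning and both theorems below hold. We therefore assume $K<2^h$.

### 3.1 A Relaxed Residual

Let $\mathcal Z$ be the set of cuts of all axes, and let $\mathcal E$ be the set of elementary boxes. Then $|\mathcal Z|+|\mathcal E|\le2D$, and there are at most $D^2$ boxes. For a box $Q$, let $Z_Q$ be the set of cuts interior to its sides and $E_Q$ the set of elementary boxes in it. For a vector $u$ and an index set $J$ we write $u(J)=\sum_{j\in J}u_j$.

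Define $\rho(y)\ge0$ by the linear program
$$
\rho(y)^2=\min\big\{\omega(\mathcal E):\ \nu,\omega\ge0,\ \ \nu(\mathcal Z)\le dn,\ \ \omega(E_Q)\ge(1-\nu(Z_Q))\,e_Q(y)\ \text{ for all }Q\big\}.\tag{3.1}
$$

**Lemma 3.1.** *The function $\rho$ is $1$-Lipschitz and $\rho\le\sigma_n$. If $\rho(y)=0$, then $y\in\mathcal P_{d^2n}$.*

*Proof.* Let $(\nu,\omega)$ be feasible for $y$, and let $a>0$. Since $e_Q(y+g)\le(1+a)e_Q(y)+(1+a^{-1})\|g\|_Q^2$, the weights $(1+a)\omega_p+(1+a^{-1})\|g\|_p^2$ are feasible for $y+g$ with the same $\nu$. Optimizing over $a$ gives $\rho(y+g)\le\rho(y)+\|g\|$.

If $s\in\mathcal P_n$, the indicator $\nu$ of its grid and $\omega_p=\|y-s\|_p^2$ are feasible. Hence $\rho\le\sigma_n$.

Suppose $\rho(y)=0$ and let $\nu$ be optimal. Traverse each axis, select a cut whenever the accumulated $\nu$-mass reaches $1/d$, and restart the count. This selects at most $d^2n$ cuts. Every cell has $\nu(Z_Q)<1$, and therefore $e_Q(y)=0$. □

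Both of our maps will be the identity on $\{\rho=0\}$. The next lemma reduces their stability to a local estimate.

**Lemma 3.2.** *Let $\Phi:H\to H$ satisfy $\|y-\Phi(y)\|\le11\rho(y)$, and let $L\ge1$. Suppose that, for each $y$ with $\rho(y)>0$, we have $\|\Phi(y+g)-\Phi(y)\|\le L\|g\|$ for all sufficiently small $g$. Then $\Phi$ is $L$-Lipschitz.*

*Proof.* The map is continuous everywhere, and it is the identity on $\{\rho=0\}$. The pointwise bound makes it $L$-Lipschitz on any segment whose interior avoids $\{\rho=0\}$. Split any other segment at its first and last zeros of $\rho$ and use the triangle inequality. □

From now on $\rho(y)>0$, and $\tau=\rho(y)/\sqrt K$. A tilde marks the quantities belonging to $\tilde y=y+g$. The meaning of "small $g$" may depend on $y$.

### 3.2 Regularized Knot Densities

For $u\in[0,\infty)^{\mathcal Z\cup\mathcal E}$ put
$$
\bar e_Q=\frac{e_Q(y)}{\tau^2}+\frac1D,\qquad c_Q(u)=u(Z_Q)+\frac{u(E_Q)}{\bar e_Q}=:\sum_jM_{Qj}u_j .
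$$
Thus $c_Q$ is large when $Q$ is crossed by enough knot mass or when its error is accounted for. We minimize
$$
F(u)=\frac q{q+1}\sum_ju_j^{1+1/q}+\frac1q\sum_Qc_Q(u)^{-q}.\tag{3.2}
$$

**Proposition 3.3 (Existence of a minimizer).** *The functional (3.2) has a unique minimizer $u$. It is positive, depends smoothly on $(\bar e_Q)$, and satisfies*
$$
u_j^{1/q}=\sum_Qc_Q^{-q-1}M_{Qj}\le2,\tag{3.3}
$$
$$
\sum_Qc_Q^{-q}\le13K,\qquad c_Q\ge\tfrac12,\qquad\sum_ju_j\le27K.\tag{3.4}
$$

*Proof.* The functional is lower semicontinuous, coercive and strictly convex. If $F(u)$ is finite and $u_j=0$, its derivative in $u_j$ is negative. The minimizer is therefore positive and satisfies the equation in (3.3). The Hessian there is positive definite, so the implicit function theorem gives smooth dependence.

Multiplying the equation by $u_j$ and summing gives $\sum u_j^{1+1/q}=\sum c_Q^{-q}=:G$. In particular $G\le F(u)$.

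Let $(\nu,\omega)$ solve (3.1), and set $u_z^*=2\nu_z$ and $u_p^*=2(\omega_p/\tau^2+1/D)$. Then $u^*(E_Q)\ge2(1-\nu(Z_Q))_+\bar e_Q$, so $c_Q(u^*)\ge2$. Moreover $\sum u_j^*\le6K\le2^q$. Consequently
$$G\le F(u^*)\le12K+1\le13K\le2^q .$$
This gives $c_Q\ge\frac12$ and $u_j^{1/q}\le2$. The last bound in (3.4) follows from $u_j\le2u_j^{1+1/q}+2^{-q}$. □

Put $\gamma=24d$. The *load* of a cut $z$ on axis $i$ is
$$
\lambda_z=\gamma\Big(u_z+\sum_pu_p\Big),
$$
where $p$ runs over the elementary boxes whose $i$-th side is adjacent to $z$. The load $\lambda(I)$ of a block is the sum of the loads of its interior cuts. By (3.4), the total load of an axis is at most $\Lambda:=54\gamma K$.

**Lemma 3.4.** *Suppose that all blocks of a grid $T$ have load at most $6$. Then $\|y-P_Ty\|\le11\rho(y)$. If $I$ is a union of consecutive blocks of $T$ and has at least two slots, the squared error on the slab over $I$ is at most $\tau^2\lambda(I)/(6d)$.*

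*Proof.* Every cell has $u(Z_Q)\le6d/\gamma=\frac14$. Since $c_Q\ge\frac12$, it follows that $e_Q(y)\le4\tau^2u(E_Q)$. The sum over all cells is at most $108K\tau^2=108\rho(y)^2$. Every slot of $I$ is adjacent to an interior cut of $I$. Hence the elementary boxes in its slab have $u$-mass at most $\lambda(I)/\gamma$, which gives the second bound. □

For a block $B$ let $\Delta_B=\sum|\tilde\lambda_z-\lambda_z|$, the sum being over its interior cuts.

**Proposition 3.5 (Stability of the loads).** *Let $b\ge1$, and let $\mathcal B$ be a family of disjoint blocks on one axis, each of load at most $b$. For small $g$,*
$$
\sum_{B\in\mathcal B}\Delta_B^2\le C\,b\,d^3h^2\,\frac{\|g\|^2}{\tau^2}.
$$

*Proof.* Regard $\bar e_Q$ and $u$ as smooth functions of the independent variables $(y,\tau)$. A prime denotes the derivative in the direction $(g,\tau')$, where $\tau'=\tilde\tau-\tau$. By Lemma 3.1, $|\tau'|\le\|g\|/\sqrt K$, so that $\tilde u-u=u'+o(\|g\|)$.

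We have $|M'_{Qj}|\le\varepsilon_QM_{Qj}$, where
$$
\varepsilon_Q:=\frac{|\bar e_Q'|}{\bar e_Q}\le\frac{2\|g\|_Q}{\tau\sqrt{\bar e_Q}}+\frac{2|\tau'|}\tau .
$$
For an elementary box $p$, the inequalities $c^{-q}\le2c^{-q-1}+2^{-q}$ and $\bar e_Q\ge1/D$ together with (3.3) give
$$
\sum_{Q\supset p}\frac{c_Q^{-q}}{\bar e_Q}\le2u_p^{1/q}+D^32^{-q}\le5 .
$$
Thus the many boxes affected by a perturbation at $p$ have bounded total weight. Using also (3.4), we get
$$
Y:=\sum_Qc_Q^{-q}\varepsilon_Q^2\le\frac8{\tau^2}\big(5\|g\|^2+13K|\tau'|^2\big)\le144\,\frac{\|g\|^2}{\tau^2}.
$$

Let $X^2=\sum_ju_j^{1/q-1}(u_j')^2$. Differentiate the equation in (3.3), multiply by $u_j'$ and sum:
$$
\frac{X^2}q=-(q+1)\sum_Qc_Q^{-q-2}\big[(Mu')_Q^2+(Mu')_Q(M'u)_Q\big]+\sum_Qc_Q^{-q-1}(M'u')_Q .
$$
Since $|(M'u)_Q|\le\varepsilon_Qc_Q$, the first term is at most $(q+1)Y/4$. By the Cauchy–Schwarz inequality and (3.3), the second is at most
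$$
\Big(\sum_{Q,j}c_Q^{-q-1}\varepsilon_Q^2M_{Qj}u_j\Big)^{1/2}\Big(\sum_{Q,j}c_Q^{-q-1}M_{Qj}\frac{(u_j')^2}{u_j}\Big)^{1/2}=\sqrt Y\,X .
$$
It follows that $X\le2q\sqrt Y\le24q\|g\|/\tau$.

A single slot has $\Delta_B=0$. For any other $B\in\mathcal B$, let $J_B$ consist of its interior cuts and the elementary boxes in its slab. These sets are disjoint, $u(J_B)\le b/\gamma$, and $\Delta_B\le2\gamma\sum_{J_B}|\tilde u_j-u_j|$. From $u_j^{1-1/q}\le2u_j+2^{1-q}$ we obtain $\sum_{J_B}u_j^{1-1/q}\le3b/\gamma$. Another application of the Cauchy–Schwarz inequality yields
$$\sum_B\Delta_B^2\le12\gamma bX^2+o(\|g\|^2),$$
and the claim follows. □

### 3.3 From Densities to Knots

Knots at exact quantiles of the load would slide along the whole axis under a local perturbation. We therefore take approximate quantiles inside blocks of moderate load.

Consider one axis. Repeated bisection of its $2^h$ slots produces the *dyadic* blocks, of depths $0,\dots,h$. For $\xi\in[0,1]$ define
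$$
\theta_j(\xi)=1+\frac{2j+\xi}{2h},\qquad j=0,\dots,h-1 .
$$
The ranges of these functions are disjoint closed subintervals of $[1,2)$, and they increase with $j$. We select a set of cuts in two steps.

1. Starting from the whole axis, bisect a dyadic block $I$ of depth $j<h$ if $\lambda(I)>h\theta_j(\xi)$, and select its middle cut. The blocks that remain are called *coarse*. They have load at most $2h$.

2. In a coarse block $I$, let the interior cuts occupy, in their order, consecutive closed subintervals of $[0,\lambda(I)]$ of lengths $\lambda_z$. For every integer $a\ge1$ with $\lambda(I)-a>\xi$, perform the following search, starting with $J=I$. Let $j$ be the depth of $J$. If the interval of the middle cut of $J$ is at distance less than $\theta_j(\xi)$ from $a$, select this cut and stop. Otherwise pass to the half of $J$ on the side of $a$.

During a search, $a$ stays in the range occupied by the interior cuts of $J$. Also $\lambda(J)\ge1$: this is clear for $J=I$, and later $a$ is at distance at least $1$ from one end of that range. Hence the search never reaches a single slot, and it always selects a cut.

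Carrying this out on every axis with the same $\xi$ gives a grid $T(\xi)$. Let $\mathcal B_i$ be the family of coarse blocks on axis $i$ for $\xi=1$.

**Lemma 3.6.**

*(a) Every block of $T(\xi)$ has load at most $5$. Every selected cut is the middle of a dyadic block of load at least $1$.*

*(b) The set $\bigcup_\xi T_i(\xi)$ has at most $7\Lambda$ elements.*

*(c) For small $g$, the cuts between the blocks of $\mathcal B_i$ belong to $T_i(\xi)$ and to $\tilde T_i(\xi)$ for all $\xi$. For $B\in\mathcal B_i$, these two sets differ inside $B$ only on a set of $\xi$ of measure at most $38h^2\Delta_B$.*

*Proof.* (a) Suppose the interior cuts of a block of $T(\xi)$ occupy a range of length greater than $5$. This range contains an integer $a$ at distance at least $2$ from both ends. The search for $a$ is performed and selects an interior cut of the block, a contradiction. The second assertion is clear for step 1 and was shown above for step 2.

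(b) Each of the three kinds of test compares a number depending on $\lambda$ with a threshold that is affine in $\xi$, with slope at least $1/(2h)$. Call a test *critical* if the number lies in the closed range of its threshold.

The strict ancestors of $B\in\mathcal B_i$ are bisected for all $\xi$. Since the ranges increase with the depth, the halves of $B$ are never bisected. None of these tests is critical. Thus the only possible coarse blocks are the members of $\mathcal B_i$ and their halves.

Fix a possible coarse block $I$ and an integer $1\le a<\lambda(I)$. The search for any $\xi$ is an initial part of the search for $\xi=0$. Along the latter, the distances from $a$ of the cuts tested on one side of $a$ do not increase, while the thresholds do. So at most one test on each side is critical. A search can stop early only at a critical test, and hence it has at most three possible outcomes.

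There are at most $2\Lambda$ pairs $(I,a)$, so step 2 contributes at most $6\Lambda$ cuts. Step 1 contributes at most $\Lambda/h$ cuts at each of $h$ depths.

(c) For small $g$, the tests that are not critical have the same outcomes for $\lambda$ and $\tilde\lambda$, for all $\xi$. The choices of sides agree as well, because they are made at distance at least $1$. This proves the first assertion. It also shows that two runs inside $B$ can first diverge only at a critical test.

Inside $B$ there is at most one critical bisection test. Each of the three possible coarse blocks contributes at most two critical tests of the form $\lambda(I)-a>\xi$, and at most $4h$ critical search tests. This makes at most $19h$ in total. In each of them the tested number changes by at most $\Delta_B$, so the outcome changes on a set of $\xi$ of measure at most $2h\Delta_B$. □

We now define
$$
\Phi_1(y)=\int_0^1P_{T(\xi)}\,y\;d\xi ,\tag{3.5}
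$$
and $\Phi_1(y)=y$ if $\rho(y)=0$. The integral is a finite convex combination of linear least squares fits.

**Theorem 3.7 (Stability with proportionally many knots).** *For every measure $\mu$ and space $V$ as in Definition 2.1, the map $\Phi_1$ is a $(1+\eta,N_1,L_1)$-tuning for the budget $n$, with*
$$
N_1=C\,d^2n/\eta,\qquad L_1=C\,d^2h^4 .
$$

*Proof.* All fits in (3.5) belong to the space of the grid $\bigcup_\xi T(\xi)$. The bound on $N_1$ therefore follows from Lemma 3.6(b), or from Lemma 3.1 if $\rho(y)=0$.

Let $T^*$ be the grid of a best approximation from $\mathcal P_n$. The cells of $T(\xi)$ that are crossed by no cut of $T^*$ have total squared error at most $\sigma_n(y)^2$. The other cells lie in at most $dn$ slabs over blocks of $T(\xi)$ with at least two slots. By Lemmas 3.4 and 3.6(a), each such slab has squared error at most $\tau^2/d$. Hence
$$
\|y-P_{T(\xi)}y\|^2\le\sigma_n(y)^2+n\tau^2\le(1+\eta)\sigma_n(y)^2 .
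$$
Averaging over $\xi$ gives the accuracy bound. Lemma 3.4 also gives $\|y-\Phi_1(y)\|\le11\rho(y)$.

For stability, let $g$ be small and write
$$
\Phi_1(\tilde y)-\Phi_1(y)=\int_0^1P_{\tilde T(\xi)}g\,d\xi+\int_0^1\big(P_{\tilde T(\xi)}-P_{T(\xi)}\big)y\,d\xi .
$$
The first integral has norm at most $\|g\|$. In the second, replace $T$ by $\tilde T$ one axis at a time. All blocks of the intermediate grids have $\lambda$-load at most $6$, so Lemma 3.4 applies to them.

Consider the replacement on axis $i$ and the slab over some $B\in\mathcal B_i$. The projection of $y$ is unchanged on this slab unless $T_i(\xi)$ and $\tilde T_i(\xi)$ differ inside $B$. If they differ, the change has norm at most $2\tau\sqrt{h/(3d)}$ there. The slabs are disjoint. By Lemma 3.6(c) and Proposition 3.5 with $b=2h$, the integral of the change has squared norm at most
$$
\sum_{B\in\mathcal B_i}(38h^2\Delta_B)^2\,\frac{4\tau^2h}{3d}\le C\,d^2h^8\|g\|^2 .
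$$
Summing the norms over the $d$ axes and applying Lemma 3.2 completes the proof. □

### 3.4 Tikhonov Correction

We now use $\Phi_1(y)$ as the prior in a Tikhonov functional. Corrections on the grid of the prior are penalized only weakly, so they can absorb its excess variation. Corrections that need new knots carry a further penalty, which keeps their number small.

Let $v=(v_Q)$ be indexed by the products $Q$ of dyadic blocks. Here $v_Q\in H$ is the restriction to $Q$ of an element of $V$, extended by zero. Put
$$\|v\|^2=\sum_Q\|v_Q\|^2,\qquad Wv=\sum_Qv_Q .$$
Each point lies in $(h+1)^d$ of these boxes, so $\|W^*r\|^2\le(h+1)^d\|r\|^2$.

For a dyadic block $I$ on axis $i$, let $v_{[I]}$ be the part of $v$ on the boxes whose $i$-th side is $I$. Summing over all axes, $\sum_I\|v_{[I]}\|^2=d\|v\|^2$. Set $\kappa_I=0$ if $I$ is a whole axis. Otherwise let $I^+$ be its parent and set
$$
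\kappa_I=\min\{1,(2-4\lambda(I^+))_+\}.
$$
Let $v$ be the unique minimizer of
$$
\|y-\Phi_1(y)-Wv\|^2+\beta_1\|v\|^2+2\beta_2\sum_I\kappa_I\|v_{[I]}\|,\tag{3.6}
$$
where
$$
\beta_1=L_1^{-2},\qquad\beta_2=\tau/\Gamma,\qquad\Gamma^2=C_0\,d^9h^{11},
$$
and $C_0$ is a sufficiently large absolute constant. Define $\Phi_2(y)=\Phi_1(y)+Wv$, and $\Phi_2(y)=y$ if $\rho(y)=0$.

**Theorem 3.8 (Stability with an absolute constant).** *For every measure $\mu$ and space $V$ as in Definition 2.1, the map $\Phi_2$ is a $(1+\eta,N_2,24)$-tuning for the budget $n$, with*
$$
N_2=C\,d^{10}(h+1)^{d+11}\,n/\eta .
$$

*Proof.* *Accuracy.* Comparison with $v=0$ shows that $r=y-\Phi_2(y)$ satisfies $\|r\|\le\|y-\Phi_1(y)\|$. This gives the accuracy bound and $\|r\|\le11\rho(y)$.

*Number of cuts.* Beyond the cuts of $\Phi_1(y)$, we need only the ends of the blocks with $v_{[I]}\ne0$. On one axis, at most $1+8h\Lambda$ blocks have $\kappa_I<1$.

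Suppose $\kappa_I=1$ and $v_{[I]}\ne0$. Shrinking $v_{[I]}$ increases none of the penalty terms, so minimality implies $\langle r,Wv_{[I]}\rangle\ge\beta_2\|v_{[I]}\|$. Thus $\|(W^*r)_{[I]}\|\ge\beta_2$. The number of such blocks on one axis is at most
$$
(h+1)^d\|r\|^2/\beta_2^2\le121\,(h+1)^dK\,\Gamma^2 .
$$
This proves the bound on $N_2$.

*Stability with $\beta_2$ frozen.* Let $g$ be small. Let $\hat s$ be the output for $\tilde y$ computed with the weights $\tilde\kappa$ but with the parameter $\beta_2$ of $y$.

Let $T^\circ$ consist of the middle cuts of all dyadic blocks with $\lambda(I)>\frac34$. By Lemma 3.6(a), it contains the cuts used by $\Phi_1(y)$ and by $\Phi_1(\tilde y)$. Its cells are products of dyadic blocks with $\kappa_I=\tilde\kappa_I=0$. Hence
$$\Phi_1(\tilde y)-\Phi_1(y)=Wb,\qquad\|b\|=\|Wb\|\le L_1\|g\|,$$
for a family $b$ supported on these cells. Adding $b$ does not alter the last penalty term. Therefore $\hat s=\Phi_1(y)+W\hat v$, where $\hat v$ minimizes
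$$
\|\tilde y-\Phi_1(y)-W\hat v\|^2+\beta_1\|\hat v-b\|^2+2\beta_2\sum_I\tilde\kappa_I\|\hat v_{[I]}\| .
$$
Put $e=\hat v-v$. Adding the variational inequalities of the two problems gives
$$
\|We\|^2+\beta_1\|e\|^2\le\langle g,We\rangle+\big(\beta_1\|b\|+\beta_2\sqrt d\,\|\tilde\kappa-\kappa\|_{\ell^2}\big)\|e\|.\tag{3.7}
$$
Only parents of load at most $1$ contribute to $\tilde\kappa-\kappa$. Proposition 3.5, applied to each axis and depth, gives $\|\tilde\kappa-\kappa\|_{\ell^2}^2\le Cd^4h^3\|g\|^2/\tau^2$. Maximizing over $\|e\|$ in (3.7), we obtain
$$
\|We\|^2\le\|g\|\,\|We\|+\frac{\beta_1}2\|b\|^2+\frac{d\beta_2^2}{2\beta_1}\|\tilde\kappa-\kappa\|_{\ell^2}^2\le\|g\|\,\|We\|+\|g\|^2
$$
if $C_0$ is large enough. Thus $\|\hat s-\Phi_2(y)\|\le2\|g\|$.

*Change of $\beta_2$.* Let $R(f,\beta)$ be the residual $f-Wv$ in (3.6) when $y-\Phi_1(y)$, $\kappa$ and $\beta_2$ are replaced by $f$, $\tilde\kappa$ and $\beta$. The argument for (3.7), with $b=0$ and equal weights, shows that $R$ is nonexpansive in $f$. Also $R(0,\beta)=0$, and $R$ is positively homogeneous in $(f,\beta)$.

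Take $f=\tilde y-\Phi_1(\tilde y)$ and $a=\rho(\tilde y)/\rho(y)$. Then
$$
\|\Phi_2(\tilde y)-\hat s\|=\|aR(f/a,\beta_2)-R(f,\beta_2)\|\le2\,\frac{|a-1|}a\,\|f\|\le22\,|\rho(\tilde y)-\rho(y)|\le22\|g\| .
$$
The two estimates and Lemma 3.2 give the Lipschitz constant $24$. □

**Remark 3.9.** In the scattered data setting $h=\lceil\log_2m\rceil$, and Lemma 2.2 turns both theorems into statements about the controllers (2.1). The comparison is with all positions of $n$ knots per input, and the output has at most $kN_1$ or $kN_2$ simple knots per input. The problems (3.1), (3.2) and (3.6) are convex, and their size is polynomial in $m$ for fixed $d$ and $k$.

## 4 Limits of Stabilization

In this section we work in the scattered data setting.

### 4.1 Dependence on the accuracy

The factor $1/\eta$ in Theorem 3.7 is forced by continuity alone.

**Proposition 4.1.** *Let $d=1$ and $m\ge(k+1)(N+1)$. If $\Phi:\mathbf R^m\to\mathcal P_N$ is continuous and $\|y-\Phi(y)\|\le(1+\eta)\sigma_n(y)$ for all $y$, then $N+1\ge\lfloor n/(k+2)\rfloor/(2\eta)$.*

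*Proof.* Form $N+1$ disjoint groups of $k+1$ consecutive sites. On each group choose a unit vector $\psi_a$ orthogonal to the polynomials of degree less than $k$. For $y=\sum c_a\psi_a$ put $G(c)=(\langle\Phi(y),\psi_a\rangle)_a$. Some group contains no cut, so $G(c)$ always has a zero coordinate.

Let $n'=\lfloor n/(k+2)\rfloor$. Keeping the $n'$ largest terms of $y$ shows that
$$\|c-G(c)\|\le(1+\eta)\big(1-n'/(N+1)\big)_+^{1/2}\,\|c\| .$$
If the factor were less than $1$, Brouwer's theorem would make $G$ surjective. Hence $n'/(N+1)\le1-(1+\eta)^{-2}\le2\eta$. □

### 4.2 Dependence on the sites

We construct sites on which any method must treat some data pattern and a shifted copy of it almost identically. Its knots then move with the pattern, and this changes the fit much more than the data.

**Lemma 4.2 (cf. [8, 11]).** *Let $\ell\ge1$, and suppose $R$ exceeds the result of applying $x\mapsto2^x$ to $\chi$ exactly $\ell-1$ times. For every colouring of the increasing $\ell$-tuples from $\{1,\dots,R\}$ with $\chi$ colours, there are $s_0<\dots<s_\ell$ such that $(s_0,\dots,s_{\ell-1})$ and $(s_1,\dots,s_\ell)$ have the same colour.*

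*Proof.* For $\ell=1$ this is the pigeonhole principle. For $\ell>1$, colour each $(\ell-1)$-tuple by the set of colours of its extensions to the right. By induction, some $(s_0,\dots,s_{\ell-2})$ and $(s_1,\dots,s_{\ell-1})$ receive the same set. This set contains the colour of $(s_0,\dots,s_{\ell-1})$, which provides $s_\ell$. □

**Theorem 4.3 (No uniform stability with two inputs).** *For every order $k$ there are $c_k,C_k>0$ with the following property. For each $n$ there is a set of $m$ sites in $[0,1]^2$, with $\log^*m\le C_kn^2$, on which every $(A,N,L)$-tuning for the budget $n$ with $A,L\ge1$ and $N\ge n$ satisfies*
$$
L\,(AN/n)^2\ge c_k\sqrt n .\tag{4.1}
$$

*Proof.* We may assume that $n$ is large and $A\le\sqrt n$, since otherwise (4.1) is trivial.

*The sites.* Put
$$M=\lfloor n/4\rfloor,\qquad I=2Mn+k,\qquad J=2M+I+1,\qquad\ell=2M+J.$$
Cover the ball of radius $n^2$ in $\mathbf R^{(2M+1)\times(I+1)}$ by $\chi$ sets of diameter at most $1$, with $\log\chi$ polynomial in $n$ and $k$. Take the least $R$ allowed by Lemma 4.2.

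Let $x_a=\vartheta^{a-R}$ for $1\le a\le R$, where $\vartheta=\vartheta(n,k)\ge2$ is fixed below. Give each $J$-element subset $E$ of $\{1,\dots,R\}$ its own ordinate $\zeta_E\in(0,1)$. The sites are the points $(x_a,\zeta_E)$ with $a\in E$. Since $\ell\le C_kn^2$, we have the stated bound on $\log^*m$.

*The data.* Put $r=\lceil100A\rceil$ and $B=\lfloor n/(2r)\rfloor\ge n/(4r)$. On the integers define
$$
w(j)=\Big(1-\frac{|j-M|}M\Big)_+,\qquad\varphi(i)=\sum_{b=0}^{B-1}w(i-2Mb).
$$
Then $2M/3\le\|w\|^2\le M$. For an increasing tuple $s=(s_0,\dots,s_{\ell-1})$, consider the sites
$$
p_s(j,i)=\big(x_{s_{2M+i}},\ \zeta_{\{s_j,\dots,s_{j+J-1}\}}\big),\qquad0\le j\le2M,\quad0\le i\le I.
$$
Let $y_s$ equal $w(j)\varphi(i)$ at $p_s(j,i)$ and vanish at all other sites.

At most $n$ cuts on the second axis isolate the rows on which $y_s$ is nonzero. Rounding $\varphi$ down to multiples of $1/r$ produces at most $2rB\le n$ jumps, at the same abscissae in all rows. Therefore
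$$
\|y_s-\Phi(y_s)\|^2\le A^2\cdot2MB\|w\|^2/r^2\le2\cdot10^{-4}MB\|w\|^2.\tag{4.2}
$$

*Two tuples that are treated alike.* Let $U_s(j,i)$ be the value of $\Phi(y_s)$ at $p_s(j,i)$. This array has norm at most $(1+A)\|y_s\|\le n^2$. By Lemma 4.2 there are $s$ and $s'=(s_1,\dots,s_\ell)$ with $\|U_s-U_{s'}\|\le1$. Write $U=U_s$.

For $j<2M$ and $i<I$ we have $p_{s'}(j,i)=p_s(j+1,i+1)$. The first differences of $w$ and $\varphi$ have squared norms $2/M$ and $2B/M$. Hence
$$
\|y_s-y_{s'}\|^2=\sum_{j,i}\big(w(j+1)\varphi(i+1)-w(j)\varphi(i)\big)^2\le8B\|w\|^2/M .
$$
The array $Z(j,i)=U(j+1,i+1)-U(j,i)$ consequently satisfies
$$
\|Z\|^2\le\big(L\|y_s-y_{s'}\|+1\big)^2\le32L^2B\|w\|^2/M .\tag{4.3}
$$

*Increments occur only near cuts.* Call a column $i\le I-k$ *exceptional* if the grid of $\Phi(y_s)$ has a cut between the abscissae of columns $i$ and $i+k$. There are at most $kN$ such columns. Put $G(j,i)=U(j,i+1)-U(j,i)$.

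If $i$ is not exceptional, then $U(j,i),\dots,U(j,i+k)$ are values of one polynomial of degree less than $k$, at abscissae whose successive ratios are at least $\vartheta$. Interpolate at the last $k$ of these abscissae. The Lagrange polynomials sum to $1$. At column $i$, all of them except the one for column $i+1$ have modulus at most $2^k/(\vartheta-1)$. Since $|U|\le n^2$, we can fix $\vartheta(n,k)$ so that
$$
\|G(\cdot,i)\|\le\frac1{10M}\qquad\text{if $i$ is not exceptional}.\tag{4.4}
$$

*One bump of $\varphi$.* Among the $B$ ranges $2Mb\le i<2M(b+1)$ there is one that carries at most a fraction $4/B$ of each of the bounds (4.2), (4.3) and $kN$. Let $i_0$ be its first column. In this range:

- $\sum_i\|U(\cdot,i)-\varphi(i)w\|^2\le8\cdot10^{-4}M\|w\|^2$;
- every column of $Z$ has norm at most $\varepsilon:=12L\|w\|/\sqrt M$;
- the number $N_0$ of exceptional columns is at most $4kN/B\le16krN/n$.

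If $N_0\ge M$, then (4.1) follows from the last bound. So let $N_0<M$.

Write $|\cdot|$ for the norm of a column restricted to $0\le j\le M$, so that $|w|\ge\|w\|/\sqrt2$. Each of the intervals $[i_0,i_0+M/4]$ and $[i_0+3M/4,i_0+M]$ contains a column with error at most $0.06\|w\|$. Between these two columns $\varphi$ increases by at least $\frac12$. Thus
$$
\sum_{i=i_0}^{i_0+M-1}|G(\cdot,i)|\ge\|w\|/5 .\tag{4.5}
$$

On the other hand,
$$G(j+1,i+1)-G(j,i)=Z(j,i+1)-Z(j,i).$$
From an exceptional column in (4.5), at most $N_0$ diagonal steps lead to a column of the same range that is not exceptional. Rows $j\le M$ stay within $j\le2M$ during these steps. Hence such a column has $|G(\cdot,i)|\le1/(10M)+2N_0\varepsilon$. Together with (4.4), this bounds the sum in (4.5) by $\frac1{10}+2N_0^2\varepsilon$.

As $\|w\|\ge1$, we conclude that $\sqrt M\le240\,LN_0^2$. The bound on $N_0$ now gives (4.1). □

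The same sites serve for $d>2$ if the remaining coordinates are held fixed. By Lemma 2.2, the obstruction applies equally to the controllers (2.1), with constants depending on $k$.

## 5 Extensions and Open Problems

For scattered data our stability estimates concern the fitted values. They do not concern the parameters $(\alpha,\mathbf t)$, and the knots supplied by Lemma 2.2 may be close together.

Control between the sites can be obtained because $\mu$ is arbitrary in Section 3. Take $\mu=\sum_i\delta_{x_i}+\beta\,dx$ with $\beta>0$, extend the data by zero, and use slots of length $2^{-h}$. The squared residual is then the regularized functional
$$\sum_i|y_i-s(x_i)|^2+\beta\|s\|_{L^2}^2 .$$
Both theorems apply, with knots restricted to this lattice. They give $\sqrt\beta\,\|\tilde s-s\|_{L^2}\le L\|\tilde y-y\|_{\ell^2}$ for the whole control surface. In this version the output has knots of multiplicity $k$ and may be discontinuous. We have not treated penalties on derivatives.

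The main open problem is the true dependence on $m$. For two inputs and a fixed order, consider the least bound on $\max\{A,N/n,L\}$ that can be attained for all $n$ and all sets of at most $m$ sites. By Theorem 3.7 it is $O(\log^4m)$. By Theorem 4.3 it is unbounded, and at least $c(\log^*m)^{1/20}$ for infinitely many $m$. We have made no effort to optimize the exponents or the constants, and we do not know which of the two scales is the right one.
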